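# A sharp square-root law for pairwise subspace correction in the finite neuron method on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of shallow ReLU networks with an affine term for symmetric coercive problems in $H^1(\Omega)$, where $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and convex. We analyze a subspace correction method that solves the linear layer exactly and relocates two neurons per epoch. Integration is assumed exact, and each two-neuron problem is solved globally within a factor of two. For every solution and every initialization, the error with $n$ neurons falls at a linear rate to the level of the best error attainable with $cn^{1/2-\varepsilon}$ neurons. The constant $c$ depends only on $\Omega$, the bilinear form, and $\varepsilon$. No regularity, weight bound, or separation of the neurons is needed. The exponent $1/2$ is optimal. On the cube, for $0<\mu\le1/5$, we construct problems and networks that no exchange of $n^\mu$ neurons improves, although $n^{(1+\mu)/2+\varepsilon}$ neurons give an error smaller by any prescribed factor.

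## 1. Introduction

The finite neuron method [15] approximates the solution of an elliptic equation by minimizing its energy over shallow networks. Its error analysis concerns a global minimizer. A training algorithm, however, can only be expected to find a point that its own moves do not improve, and such points can be poor. Spurious local minima occur for Gaussian inputs [11] and can survive at every width [17]. On a box they attract gradient descent even for a polynomial target [6].

Park, Xu, and Xu [10] proposed the neuron-wise parallel subspace correction method (NPSC), which alternates between the linear layer and single-neuron problems. They left its convergence open and asked for a training algorithm that is accurate regardless of initialization.

Known global guarantees restrict the solution or the competing networks. Orthogonal greedy training has optimal rates for solutions in the variation space [13, 14]. Hierarchical training attains optimal rates when the target is approximable by suitably stable networks [5]. Exchange methods for sparse optimization compete with the best sparse approximation under restricted eigenvalue conditions [12, 16]. These conditions fail for ReLU neurons, which can be arbitrarily close to one another.

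We determine how good a network must be when no small block of its neurons can be improved. The setting is an $H^1$ energy on a bounded convex domain in dimension $d\ge2$, with an affine term in the linear layer.

- An $n$-neuron network that cannot be improved by relocating two neurons and solving the linear layer again is at least as accurate as **every** network with $cn^{1/2-\varepsilon}$ neurons. Given a global solver for two-neuron problems, this level is approached linearly from any initialization (Theorem 4.3).
- On the cube, the exponent $1/2$ cannot be raised for any fixed block size. Even blocks of $n^{1/5}$ neurons lose a power of $n$ (Theorem 5.1).
- With blocks of one neuron there is no such guarantee (Remark 5.2).

To our knowledge, no comparison with the unrestricted best network was previously available for such methods on bounded domains in dimension $d\ge2$.

Both theorems rest on two stability estimates for the linear layer. The closest earlier estimates are those of Liu, Mao, and Xu [9], which concern neurons crossing an interior region and depend on their separation. Ours allow arbitrary hyperplanes, including clusters and hyperplanes that cut off tiny caps.

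Several ideas are borrowed. The insertion and removal scheme follows [12, 16], and merging nearby neurons appears in [4]. Our charts are Macbeath-type regions [1], our wave packets are localized ridgelets [3], and the choice of a good line adapts Kaufman's averaging argument [8].

Section 2 sets up the problem, and Section 3 proves the stability estimates. The algorithm is analyzed in Section 4, and sharpness is proved in Section 5. Section 6 discusses what remains open.

## 2. Finite neuron method

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open, and convex. Let $a(\cdot,\cdot)$ be symmetric, bounded, and coercive on $H^1(\Omega)$, and let $f\in H^1(\Omega)^*$. We denote by $u$ the solution of
$$\min_{v\in H^1(\Omega)}\ \tfrac12a(v,v)-\langle f,v\rangle. \tag{2.1}$$
Up to a constant, this energy equals $\frac12\|u-v\|_a^2$. Unmarked norms are $L^2$ norms. Constants in $\lesssim$ and $\asymp$ may depend on $\Omega$, $a$, and fixed exponents, but never on $u$ or the neurons.

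Let $\mathcal H$ consist of the hyperplanes meeting $\Omega$ and an extra symbol $o$. For $p\ne o$, choose a side $p^+=\{\omega_p\cdot X+b_p>0\}$ with $|\omega_p|=1$, and put
$$g_p(X)=\max\{0,\omega_p\cdot X+b_p\},\qquad g_o=0.$$
Switching sides changes $g_p$ by an element of the space $\mathcal A$ of affine functions. For finite $S\subset\mathcal H\setminus\{o\}$, let
$$V_S=\mathcal A+\operatorname{span}\{g_p:p\in S\}.$$
The affine term amounts to $d+1$ fixed neurons. Solving the linear layer gives the $a$-orthogonal projection $u_S$ of $u$ onto $V_S$. We set
$$\mathcal E(S)=\|u-u_S\|_a^2,\qquad e_m(u)=\inf_{|T|\le m}\|u-u_T\|_a .$$

**Definition 2.1.** Fix the width $n$. A set $S$ with $|S|\le n$ is *$L$-stable* if $\mathcal E(S')\ge\mathcal E(S)$ whenever $|S'|\le n$ and $|S'\setminus S|\le L$.

### 2.2. Geometry of the neurons

Regard $\emptyset$ and $\mathbb R^d$ as the sides of $o$. Then
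$$D(p,q)=\min_{\text{sides}}|\Omega\cap(p^+\triangle q^+)|$$
is a metric on $\mathcal H$. Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and let $B_R$ be the ball of radius $R$ about the origin.

For half-spaces $H=\{\nu\cdot X+b>0\}$ with $|\nu|=1$, put $|H-H'|=|\nu-\nu'|+|b-b'|$. If $\partial H$ meets $B_R$, then
$$|B_{R+1}\cap(H\triangle H')|\gtrsim_R\min\{1,|H-H'|\}. \tag{2.2}$$
To see this, work in a unit ball centered on $\partial H$, with $H=\{y>0\}$. If the volume is small, then $H'=\{y>\alpha\cdot x+\beta\}$ with small coefficients, and the volume is comparable to $|\alpha|+|\beta|$.

For an affine bijection $A$, let $|A|$ be its absolute Jacobian. The following lemma is proved in Appendix A.

**Lemma 2.2.** There are constants $c_0\in(0,1)$ and $c>0$, and an affine bijection $A_p$ for each $p\neq o$, with these properties.

(a) $A_p(B_{10})\subset\Omega$, $A_p\{y=0\}=p$, and $|A_p|\asymp D(p,o)$. The $y$-direction is mapped to a normal of $p$.

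(b) For $z=(\alpha,\beta)$ with $|z|\le c_0$, let $p[z]=A_p\{y=\alpha\cdot x+\beta\}$. Then
$$D(p[z],p[z'])\asymp|A_p|\,|z-z'|.$$
The upward unit normal of $p[z]$ is uniformly Lipschitz in $z$ and makes an angle at most $\pi/3$ with that of $p$. Every $q$ with $D(p,q)\le cD(p,o)$ has the form $p[z]$.

(c) If $A_p(B_1)$ meets $A_q(B_1)$, the linear part of $A_p^{-1}A_q$ is uniformly bounded.

(d) $\operatorname{dist}_a(g_p-g_q,\mathcal A)^2\lesssim D(p,q)$ for all $p,q\in\mathcal H$.

## 3. Stability of the linear layer for arbitrary neurons

Throughout this section, $o\in P\subset\mathcal H$, $|P|\le N$, and
$$v\in\mathcal A+\sum_{p\in P}c_pg_p,\qquad c_o=0.$$
Since $N$ is only an upper bound, we may assume it is large. For $\varphi:P\to\mathbb R$, write
$$\langle c,\varphi\rangle=\sum_pc_p\varphi(p),\qquad[\varphi]=\max_{p\ne q}\frac{|\varphi(p)-\varphi(q)|}{D(p,q)^{1/2}}.$$
For $o\in Z\subset P$, define the finite quantities
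$$W_Z=\sup\{\langle c,\varphi\rangle:[\varphi]\le1,\ \varphi|_Z=0\},\qquad W=W_{\{o\}}.$$

Our first goal is a bound for $W_Z$ that is almost independent of the size of $Z$. We filter out the neurons of other directions and then work on a single line. The errors are small multiples of $W$ and are absorbed at the end.

Let $M>d+1$ and $\Lambda\ge1$ be integers. Constants may depend on $M$ but not on $\Lambda$. We use the Remez inequality [2] in the following form: if $J$ is an interval, $E\subset J$, $|E|\ge|J|/2$, and $\pi$ is a polynomial of degree less than $M$, then
$$|J|\sup_J|\pi|^2\lesssim\int_E\pi^2. \tag{3.1}$$

### 3.1. A directional filter

Given an affine bijection $A$, let $e$ be the unit vector along the image of the $y$-direction, and let $\gamma_p=|\omega_p\cdot e|$. If $\gamma_p\ne0$, then $A^{-1}p$ is the graph of a function $\ell_p(x)=\alpha_p\cdot x+\beta_p$. With $Y$ the Heaviside function,
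$$w:=(\partial_ev)\circ A=\text{const}+\sum_pc_p\gamma_pY(y-\ell_p(x)).$$

**Lemma 3.1.** Let $R\le9$ and $A(B_{R+1})\subset\Omega$. Let $\psi$ be a $1$-Lipschitz function of half-spaces with $|\psi|\le1$. Assume that $\psi$ changes sign when the side is switched and vanishes when the boundary misses $B_R$. Put $\varphi(p)=(\omega_p\cdot e)\psi(A^{-1}p^+)$ and $\varphi(o)=0$. Then
$$|\varphi(p)-\varphi(q)|\lesssim\min\{1,D(p,q)/|A|\},\qquad|\langle c,\varphi\rangle|\lesssim|A|^{-1/2}W.$$

*Proof.* The function $\varphi$ does not depend on the choice of sides. We may assume that $p$ meets $A(B_R)$, so that $D(p,o)\gtrsim|A|$, and that $D(p,q)/|A|$ is small. Choose sides attaining $D(p,q)$. By (2.2) and Lemma 2.2(b), both $|A^{-1}p^+-A^{-1}q^+|$ and $|\omega_p-\omega_q|$ are $O(D(p,q)/|A|)$. This gives the first bound, which implies $[\varphi]\lesssim|A|^{-1/2}$. ∎

Take an even smooth probability density $\kappa_0$ supported in $(-1/M,1/M)$ with $\hat\kappa_0\ge0$. Define $\kappa\in C_c^\infty(-1,1)$ by $1-\hat\kappa=(1-\hat\kappa_0)^M$, and let $\kappa_\Lambda=\Lambda\kappa(\Lambda\,\cdot)$. For a fixed $\Theta\in C_c^\infty(\mathbb R^{d-1};[0,1])$, put
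$$w_\Theta(x,y)=\sum_pc_p\gamma_p\Theta(\alpha_p)\,(Y-Y*\kappa_\Lambda)(y-\ell_p(x)).$$

**Lemma 3.2.** There is a distribution $K$ supported in $B_1$ such that
$$\hat K(\xi',\xi_d)=\Theta(-\xi'/\xi_d)\bigl(1-\hat\kappa(\xi_d/\Lambda)\bigr)+O(\Lambda^{d-M})$$
and, for almost every $X$ with $A(X+B_2)\subset\Omega$,
$$|K*w(X)-w_\Theta(X)|\lesssim\Lambda^{d-M}|A|^{-1/2}W.$$

*Proof.* Let $K_\infty$ have the displayed symbol without the error term. For $\Lambda=1$, the derivatives of order $M$ of this symbol are bounded near the origin and $O(|\xi|^{-M})$ at infinity, hence integrable. By scaling,
$$|K_\infty(X)|\lesssim\Lambda^{d-M}|X|^{-M}\qquad(X\neq0).$$
Cut $K_\infty$ off smoothly between radii $1/2$ and $3/4$, and add a small multiple of a bump to restore mean zero. This defines $K$. The remainder $K'=K_\infty-K$ has mean zero and satisfies $|K'(X)|\lesssim\Lambda^{d-M}(1+|X|)^{-M}$.

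On a ridge function, $K_\infty$ acts through the restriction of its symbol to the normal line. Therefore $K_\infty*w=w_\Theta$, and the error is $-K'*w(X)$.

Center the coordinates at $X$ and put $\psi(H)=-K'*1_H(0)$. This function changes sign with the side. It is bounded and Lipschitz with constant $O(\Lambda^{d-M})$, because $H\triangle H'$ meets $B_{2^j}$ in measure $O(2^{jd}|H-H'|)$. It vanishes if $\partial H$ misses $B_1$, because both $K*1_H$ and $K_\infty*1_H$ are supported within distance one of $\partial H$. Lemma 3.1 completes the proof. ∎

### 3.2. A transport estimate

**Lemma 3.3.** Let $q\ne o$, $0<s\le c_0/6$, and $A(x,y)=A_q(x,sy)$. Let $k$ be the number of elements of $P$ of the form $q[sz]$ with $|z|\le6$. Suppose that $[\varphi]\le1$, that $|\varphi|\le|A|^{1/2}$, and that $\varphi$ is supported on the elements with $|z|\le1$. Then
$$|\langle c,\varphi\rangle|\lesssim k\Lambda^2(\log N)^{1/2}\bigl(\|\nabla v\|+\Lambda^{d-M}W\bigr).$$

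*Proof.* Call these $k$ elements local, and write $z_p=(\alpha_p,\beta_p)$. Choose $\Theta=1$ on $\{|\alpha|\le1\}$, with support in $\{|\alpha|<2\}$.

*Step 1: choice of a line.* For distinct local $p,p'$, the set of $|x|<1$ where $|\ell_p(x)-\ell_{p'}(x)|\le t|z_p-z_{p'}|$ has measure $O(t)$. Discard these sets for $t=c/k^2$ with $c$ small, and apply Markov's inequality on the rest. Together with Lemma 3.2, this gives a point $|x|<1$ with
$$\sum_{p\ne p'\text{ local}}\frac{|z_p-z_{p'}|}{|\ell_p(x)-\ell_{p'}(x)|}\lesssim k^2\log N \tag{3.2}$$
and
$$\|w_\Theta(x,\cdot)\|_{L^2(-3,3)}\lesssim|A|^{-1/2}\bigl(\|\nabla v\|+\Lambda^{d-M}W\bigr). \tag{3.3}$$

*Step 2: interpolation.* By Lemma 2.2(b), the local data $\varphi(p)/\gamma_p$ are $O(|A|^{1/2})$, and their differences are $O(|A|^{1/2}|z_p-z_{p'}|^{1/2})$. Interpolate them piecewise linearly at the nodes $\ell_p(x)$, extending by constants. Multiply by a cutoff that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. The result $F_0$ still interpolates, and (3.2) gives
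$$\|F_0'\|^2\lesssim|A|k^2\log N.$$

Divide $[-3,3]$ into intervals $J$ of length $\Lambda^{-2}$. On each $J$, let
$$\zeta=\min\{1,\ 8(k+1)\Lambda^2\operatorname{dist}(\cdot,\text{nodes}\cup\partial J)\}.$$
Set $F=F_0-\zeta\pi$, where $\deg\pi<M$ and $F$ is orthogonal on $J$ to all polynomials of degree less than $M$. Since $\zeta=1$ on most of $J$ and $\int_J\zeta\pi^2=\int_JF_0\pi$, inequality (3.1) gives $|\pi|\lesssim|A|^{1/2}$. Also $\|\zeta'\|^2\lesssim(k+\Lambda^2)k\Lambda^2$. Thus $F$ is continuous, interpolates the same data, and satisfies
$$|F|\lesssim|A|^{1/2},\qquad\|F'\|\lesssim|A|^{1/2}k\Lambda^2(\log N)^{1/2}. \tag{3.4}$$
Taylor expansion of $\kappa_\Lambda$ on each $J$ gives $\|F*\kappa_\Lambda\|_{C^1}\lesssim\Lambda^{1-M}|A|^{1/2}$.

*Step 3: testing.* A nonlocal $p$ with $|\alpha_p|<2$ has $|\ell_p(x)|>3$. Hence $\varphi(p)=\gamma_p\Theta(\alpha_p)F(\ell_p(x))$ throughout $P$, and integration by parts yields
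$$\langle c,\varphi\rangle=-\int w_\Theta(x,y)F'(y)\,dy+\sum_pc_p\gamma_p\Theta(\alpha_p)(F*\kappa_\Lambda)(\ell_p(x)).$$
Bound the integral by (3.3) and (3.4). The sum is $O(\Lambda^{1-M}W)$ by Lemma 3.1 with $R=5$. ∎

**Theorem 3.4.** For every $\varepsilon>0$ and $o\in Z\subset P$,
$$W_Z\lesssim|P\setminus Z|\,N^\varepsilon\,\|\nabla v\|.$$

*Proof.* Let $\delta(p)=D(p,Z)\le D(p,o)$, and let $c_1$ be a small constant. Select $q_1,q_2,\dots\in P\setminus Z$ successively, writing $\delta_j=\delta(q_j)$. The point $q_j$ maximizes $\delta$ among the points at distance greater than $c_1\delta_i$ from $q_i$ for all $i<j$. Put
$$\lambda_j=\min\Bigl\{1,\Bigl(2-\frac{D(\cdot,q_j)}{c_1\delta_j}\Bigr)_+\Bigr\},\qquad\chi_j=\max_{i\le j}\lambda_i-\max_{i<j}\lambda_i,$$
with an empty maximum equal to zero. Then $\sum_j\chi_j=1$ on $P\setminus Z$ and $0\le\chi_j\le\lambda_j$. Since the $\delta_i$ are nonincreasing, $\chi_j$ is $2/(c_1\delta_j)$-Lipschitz.

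If $[\varphi]\le1$ and $\varphi|_Z=0$, it follows that $|\chi_j\varphi|\lesssim\delta_j^{1/2}$ and $[\chi_j\varphi]\lesssim1$. Lemma 3.3 therefore applies to a fixed multiple of $\chi_j\varphi$, with $q=q_j$ and $s=Cc_1\delta_j/|A_{q_j}|$. Its $k_j$ local elements lie within $C'c_1\delta_j$ of $q_j$. Here $C$ and $C'$ come from Lemma 2.2(b) and do not depend on $c_1$.

Take $c_1$ small. If $p$ is local for $j$, then $p\notin Z$ and $\delta(p)/2\le\delta_j\le2\delta(p)$. For fixed $p$, these centers $q_j$ lie within $2C'c_1\delta(p)$ of $p$ and are $c_1\delta(p)/2$-separated. By Lemma 2.2(b) at $p$, their number is bounded. Hence $\sum_jk_j\lesssim|P\setminus Z|$, and
$$W_Z\le C|P\setminus Z|\,\Lambda^2(\log N)^{1/2}\bigl(\|\nabla v\|+\Lambda^{d-M}W\bigr). \tag{3.5}$$

Let $\Lambda=\lceil N^{\varepsilon/3}\rceil$. Choose $M$ so that $CN\Lambda^{2+d-M}(\log N)^{1/2}\le1/2$ for large $N$. Taking $Z=\{o\}$ in (3.5) gives $\Lambda^{d-M}W\le\|\nabla v\|$. Substituting this into (3.5) proves the theorem. ∎

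### 3.3. A coefficient estimate

**Theorem 3.5.** Let $r_p=D(p,P\setminus\{p\})$. For every $\varepsilon>0$,
$$\sum_{p\ne o}c_p^2r_p\lesssim N^\varepsilon\|\nabla v\|^2.$$

*Proof.* Choose a smooth $\zeta$ supported in $\{|x|<1/2\}$ with $\int\zeta=1$. Choose $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta(0)=1$ and vanishing moments of orders less than $M$. For $\chi$ supported in the unit ball, Taylor expansion in the direction $\alpha$ gives
$$\Bigl|\int\chi(x)\vartheta^{(j)}(\alpha\cdot x+\beta)\,dx\Bigr|\lesssim\|\chi\|_{C^M}|\alpha|^{-M},\qquad j=0,1. \tag{3.6}$$

Let $s_p=cr_p/|A_p|$, with $c$ so small that $s_p\le c_0$ and $D(p,p[z])<r_p/2$ for $|z|\le s_p$. Let $e_p$ be the upward unit normal of $p$ in its chart. With $\Lambda=\lceil N^\varepsilon\rceil$, define
$$\Psi_p\circ A_p=-|A_p|^{-1}\partial_y\bigl[\zeta(x)\vartheta(\Lambda y/s_p)\bigr],\qquad F_p(q)=\int_\Omega\Psi_p\,\partial_{e_p}g_q .$$
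Then $\int\Psi_p=0$ and $\|\Psi_p\|^2\lesssim\Lambda/r_p$.

*The packet $\Psi_p$ recovers $c_p$.* In the chart $A_p$,
$$F_p(q)=\gamma_q\int\zeta(x)\vartheta(\Lambda\ell_q(x)/s_p)\,dx,$$
with value zero if $q=o$ or $\gamma_q=0$. Thus $F_p(p)=1$. Any other graph in $P$ has $|(\alpha_q,\beta_q)|>s_p$. If $|\alpha_q|\le s_p/4$, the integrand vanishes. Otherwise (3.6) gives $|F_p(q)|\lesssim\Lambda^{-M}$.

Lemma 3.1, applied to $A_p(x,s_py)$, shows that $F_p$ is $O(\Lambda/r_p)$-Lipschitz for $D$. So is $1_{\{p\}}$ on $P$. Combining the uniform and Lipschitz bounds gives $[F_p-1_{\{p\}}]^2\lesssim\Lambda^{1-M}/r_p$. Consequently,
$$r_p\Bigl|c_p-\int\Psi_p\,\partial_{e_p}v\Bigr|^2\lesssim\Lambda^{1-M}W^2. \tag{3.7}$$

*The packets are almost orthogonal.* Let $p\ne q$ and $r_p\ge r_q$, and suppose that the supports meet. By Lemma 2.2(c), the map $(x',y')=A_p^{-1}A_q(x,\beta)$ is uniformly bi-Lipschitz. Integrating in the chart of $q$ gives
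$$\Bigl|\int\Psi_p\Psi_q\Bigr|\lesssim\frac\Lambda{r_p}\sup_{|\beta|\le s_q}\Bigl|\int\zeta(x)\zeta(x')\vartheta'(\Lambda y'/s_p)\,dx\Bigr|.$$
Suppose that the last integrand is not identically zero and that $|\nabla_xy'|\le c's_p$. Then $q[(0,\beta)]=p[z]$ with $|z|\lesssim(c'+\Lambda^{-1})s_p$. For small $c'$ and large $N$, this forces $D(p,q)<(r_p+r_q)/2$, which is impossible. Thus (3.6) bounds the supremum by $C\Lambda^{-M}$.

The Gram matrix of the vector fields $r_p^{1/2}\Psi_pe_p$ therefore has norm $O(\Lambda+N\Lambda^{1-M})$. With (3.7),
$$\sum_pc_p^2r_p\lesssim(\Lambda+N\Lambda^{1-M})\|\nabla v\|^2+N\Lambda^{1-M}W^2.$$
Use $W\lesssim N^2\|\nabla v\|$ from Theorem 3.4, and take $M$ large. ∎

## 4. Pairwise subspace correction method

The method keeps the exact linear solve of NPSC and replaces its single-neuron problems by a two-neuron problem.

**Algorithm 1.** Choose any $S^0$ with $|S^0|\le n$. For $k=0,1,\dots$:

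1. Solve the linear layer on $S^k$, and let $r=u-u_{S^k}$.
2. Find distinct $p,q\in\mathcal H$ attaining at least half of
$$\tau=\sup_{p\ne q}\frac{|a(r,g_p-g_q)|}{\operatorname{dist}_a(g_p-g_q,\mathcal A)}.$$
Set $S=(S^k\cup\{p,q\})\setminus\{o\}$.
3. While $|S|>n$, remove the element whose removal increases $\mathcal E$ least.
4. Set $S^{k+1}=S$ if $\mathcal E(S)<\mathcal E(S^k)$. Otherwise set $S^{k+1}=S^k$.

The algorithm does not need $u$. Indeed, $a(r,\cdot)=\langle f,\cdot\rangle-a(u_{S^k},\cdot)$, and differences of $\mathcal E$ are computed from (2.1).

In the following lemmas, $v_*\in V_T$ is an arbitrary competitor with $|T|\le m$, where $1\le m\le n/4$.

### 4.1. Insertion of two neurons

**Lemma 4.1.** Let $v=v_*-u_{S^k}$, and suppose that $\Delta=\mathcal E(S^k)-\|u-v_*\|_a^2>0$. Then step 2 decreases $\mathcal E$ by an amount
$$G\gtrsim m^{-2}n^{-\varepsilon}(\Delta+\|v\|_a^2).$$

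*Proof.* The function $\varphi(p)=a(r,g_p)$ vanishes on $Z=S^k\cup\{o\}$. On $P=Z\cup T$, Lemma 2.2(d) gives $[\varphi]\lesssim\tau$. By Theorem 3.4,
$$\Delta+\|v\|_a^2=2a(r,v)=2\langle c,\varphi\rangle\lesssim\tau mn^{\varepsilon/2}\|v\|_a.$$
Hence $\tau^2\gtrsim m^{-2}n^{-\varepsilon}(\Delta+\|v\|_a^2)$. A line search along $g_p-g_q$ minus its projection onto $\mathcal A$ shows that $G\ge\tau^2/4$. ∎

### 4.2. Removal of a neuron

**Lemma 4.2.** If $n\le|S|\le n+2$, there is $p\in S$ with
$$\mathcal E(S\setminus\{p\})-\mathcal E(S)\lesssim n^{\varepsilon-1}\|u_S-v_*\|_a^2.$$

*Proof.* Apply Theorem 3.5 to $v=u_S-v_*$ and $P=S\cup T\cup\{o\}$. At least half of the elements of $S\setminus T$, and thus more than $m$ of them, satisfy
$$c_p^2r_p\lesssim n^{\varepsilon-1}\|v\|_a^2.$$
If one of them has a nearest neighbor in $S\cup\{o\}$, call it $p$ and call the neighbor $q$. Otherwise two of them share a nearest neighbor in $T$; label them $p,q$ with $r_p\ge r_q$.

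In both cases $q\in(S\cup\{o\})\setminus\{p\}$ and $D(p,q)\le2r_p$. Replace the term $c_pg_p$ of $u_S$ by $c_pg_q$ plus a suitable affine function. By Galerkin orthogonality and Lemma 2.2(d), the squared error increases by $O(c_p^2r_p)$. ∎

### 4.3. Convergence

**Theorem 4.3.** In the setting of Section 2.1, for every $\varepsilon>0$ there is $c=c(\Omega,a,\varepsilon)\in(0,1)$ with the following property. Let $u\in H^1(\Omega)$ and $1\le m\le cn^{1/2-\varepsilon}$.

(i) From every initialization, Algorithm 1 satisfies
$$\|u-u_{S^k}\|_a^2\le e_m(u)^2+\Bigl(1-\frac c{m^2n^\varepsilon}\Bigr)^k\|u-u_{S^0}\|_a^2.$$

(ii) Every $2$-stable set $S$ satisfies $\|u-u_S\|_a\le e_m(u)$.

*Proof.* Fix $v_*$, and suppose that $\Delta>0$ in Lemma 4.1. By Pythagoras, insertion moves the Galerkin solution by $G^{1/2}$. A removal that costs at most $G$ moves it by at most $G^{1/2}$. Lemmas 4.1 and 4.2 then show, successively, that each of the at most two removals costs at most
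$$Cn^{\varepsilon-1}(\|v\|_a+2G^{1/2})^2\le C'm^2n^{2\varepsilon-1}G\le G/4,$$
provided $c$ is small.

The epoch thus decreases $\mathcal E$ by at least $G/2\ge cm^{-2}n^{-\varepsilon}\Delta$. Since $\mathcal E(S^k)$ never increases, iteration and an infimum over $v_*$ prove (i). An epoch introduces at most two hyperplanes, so $\Delta>0$ is impossible at a $2$-stable set. This proves (ii). ∎

In particular, if $u$ is itself a network with $m$ neurons and $n\ge Cm^{2+\varepsilon}$, every $2$-stable network equals $u$. This holds however ill-conditioned the representation of $u$ is.

## 5. Sharpness

**Theorem 5.1.** Let $\Omega=(-1,1)^d$, $d\ge2$, and $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv)$. Fix $0<\mu\le1/5$, $\varepsilon>0$, and $\Gamma\ge1$. For infinitely many $n$, there are $u\in H^1(\Omega)$ and an $\lfloor n^\mu\rfloor$-stable set $S$ with $|S|=n$ such that
$$\|u-u_S\|_a>\Gamma\,e_m(u),\qquad m=\lfloor n^{(1+\mu)/2+\varepsilon}\rfloor.$$

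Since $\mu$ and $\varepsilon$ can be arbitrarily small, Theorem 4.3(ii) fails for every exponent above $1/2$ and every fixed block size.

It suffices to treat $d=2$. For larger $d$, extend the example constantly in the other variables. Every competitor restricts to an admissible competitor on each planar slice, so stability follows from Fubini's theorem.

The example approximates $2\theta xy=\frac12[(y+\theta x)^2-(y-\theta x)^2]$ with two nearly parallel families of neurons. The directions $x\pm y$ would be far more efficient, but no small exchange can profit from them.

### 5.1. Construction

Fix $\eta\in(0,1/2)$, $x_0=1-\eta$, and $\delta=\min\{\varepsilon,1/10\}/4$. We let $h\to0$. Implicit constants may depend on $\eta$, whereas $C_0$ denotes absolute constants. Choose
$$\theta\asymp h^{(1-\mu)/2-3\delta}\ \text{ with }\ 4\theta x_0/h\in\mathbb N,\qquad t_1\in h\mathbb Z\cap[1-3\theta,1-2\theta].$$
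Put $I=\lfloor(t_1-2\theta)/h\rfloor$ and $t_0=(I+\frac12)h$. Let $S$ consist of the two families of lines
$$y\pm\theta x=ih,\qquad|i|\le I.$$
Then $n=4I+2\asymp1/h$. Write $L=\lfloor n^\mu\rfloor$.

Define the staircase and sawtooth functions
$$s(t)=h(\lfloor t/h\rfloor+\tfrac12),\qquad\rho(t)=(t-s(t))1_{[-t_1,t_1]}(t),$$
and let $\Pi(t)=\int_t^\infty\rho$. On $[-t_1,t_1]$, the function $\Pi$ is $h$-periodic, vanishes on $h\mathbb Z$, and has mean $h^2/12$. Elsewhere it is zero.

Let $G$ and $G_h$ vanish at zero, with derivatives $t$ and $s(t)$ respectively, each clipped to $[-t_0,t_0]$. Set
$$u_0=G(y+\theta x)-G(y-\theta x),\qquad U=G_h(y+\theta x)-G_h(y-\theta x)\in V_S.$$
With $\lambda=h^2/(4\theta x_0^2)$, define
$$\Psi=1_{\{|x|<x_0\}}\bigl[\rho(y+\theta x)-\rho(y-\theta x)+\lambda x\bigr].$$
The solution $u$ is determined by
$$a(u-U,v)=(1-\eta)\int_\Omega\Psi\,\partial_yv\qquad\text{for all }v\in H^1(\Omega). \tag{5.1}$$

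For a line $p=\{y=\ell_p(x)\}$ of slope $\alpha_p$, let $\gamma_p=(1+\alpha_p^2)^{-1/2}$. Then
$$\int\Psi\,\partial_yg_p=\varphi_+(p)-\varphi_-(p)+\varphi_0(p), \tag{5.2}$$
where
$$\varphi_\pm(p)=\gamma_p\int_{-x_0}^{x_0}\Pi(\ell_p(x)\pm\theta x)\,dx,\qquad\varphi_0(p)=\lambda\int_{\Omega\cap\{|x|<x_0\}}x\,\partial_yg_p.$$
All three vanish on vertical lines and at $o$.

On the family $y+\theta x=ih$, we have $\varphi_+=0$ and $\varphi_-=\varphi_0=\gamma_px_0h^2/6$. On the other family, $\varphi_-=0$ and $\varphi_+=-\varphi_0=\gamma_px_0h^2/6$. Also $\int\Psi=0$. Thus (5.1) vanishes on $V_S$, and $u_S=U$.

### 5.2. A smaller network is more accurate

Let $v_0=u_0-U$. Since $G'-G_h'=\rho1_{[-t_0,t_0]}$ and $G-G_h=O(h^2)$,
$$\|v_0\|+\|\partial_xv_0\|=o(h),\qquad\|(1-\eta)\Psi-\partial_yv_0\|\le(C_0\eta^{1/2}+o(1))h.$$
By (5.1), $\|u-u_0\|_a\le C_0\eta^{1/2}h$ for small $h$.

For fixed $t=y+\theta x\in[-\frac12,\frac12]$, the function $\rho(t-2\theta x)$ has mean zero on $(-x_0,x_0)$. Hence $\|\partial_yv_0\|^2\ge2x_0\int_{-1/2}^{1/2}\rho^2\ge h^2/16$, and
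$$\|u-u_S\|_a\ge(\tfrac14-C_0\eta^{1/2})h.$$

On the other hand, with $R(t)=\frac12(|t|-t_0)_+^2$,
$$u_0=\tfrac\theta2\bigl[(x+y)^2-(x-y)^2\bigr]-R(y+\theta x)+R(y-\theta x).$$
Interpolate the two squares piecewise linearly with mesh size $\eta h/\theta$. Interpolate $R$ with mesh size $\eta h$ on $t_0\le|t|\le1+\theta$, a set of length $O(\theta)$. The $H^1$ error is at most $C_0\eta h$. The number of neurons is $O(\theta/h)=O(n^{(1+\mu)/2+3\delta})$, which is at most $m$ for small $h$.

Therefore $e_m(u)\le C_0\eta^{1/2}h$. A small $\eta$ gives the inequality in Theorem 5.1.

### 5.3. Stability under exchanges

Let $|S'|\le n$, and suppose that the set $\mathcal N=S'\setminus S$ of *new* lines has at most $L$ elements. Choose a set $\mathcal D\subset S\setminus S'$ of *deleted* lines with $|\mathcal D|=|\mathcal N|$. We apply Section 3 to $v=u_{S'}-U$ and $P=S\cup\mathcal N\cup\{o\}$. By (5.1),
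$$\mathcal E(S')-\mathcal E(S)=\|v\|_a^2-2(1-\eta)\int\Psi\,\partial_yv.$$
It therefore suffices to prove, uniformly in $S'$, that
$$2\int\Psi\,\partial_yv\le(1+o(1))\|\nabla v\|^2. \tag{5.3}$$

Take $\Theta\in C_c^\infty((-\frac12,\frac12);[0,1])$ equal to one on $[-\frac14,\frac14]$. The functions $\Theta_\pm(p)=\Theta(\alpha_p/\theta\pm1)$ have disjoint supports. Split (5.2) into
$$\varphi^{\rm main}=\Theta_+\varphi_+-\Theta_-\varphi_-,\qquad\varphi^{\rm rem}=(1-\Theta_+)\varphi_+-(1-\Theta_-)\varphi_-+\varphi_0.$$
Both parts vanish on $S\cup\{o\}$.

*Step 1: a one-dimensional inequality.* Put
$$w_\pm(x,y)=\pm\sum_pc_p\gamma_p\Theta_\pm(p)Y(y-\ell_p(x)).$$
Then
$$\langle c,\varphi^{\rm main}\rangle=\sum_\pm\int_{-x_0}^{x_0}\!\int w_\pm\,\rho(y\pm\theta x)\,dy\,dx.$$

Fix a sign and a generic $x$, and use the variable $t=y\pm\theta x$. The step function $w_\pm$ jumps only at points of $h\mathbb Z$ and at new lines in the support of $\Theta_\pm$. At each deleted point of its family the jump is $-h$, so $s+w_\pm$ is continuous there.

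Call a closed grid cell in $[-t_1,t_1]$ *touched* if it has a new jump in its interior or a deleted endpoint. There are at most $3L$ touched cells. On every other cell, $\int w_\pm\rho=0$.

Let $J$ be a connected component of the union of the touched cells. Suppose it has $k$ cells, $j$ deleted points, and $l$ new jumps. Then $s+w_\pm$ has at most $k-j+l$ constant pieces on $J$. On a piece of length $b$, the squared distance from $t$ to the constants is
$$b^3/12\ge h^2b/4-h^3/6,$$
because $(b-h)^2(b+2h)\ge0$. Summing over the pieces gives, for every constant $c$,
$$\|\rho-(w_\pm-c)\|_{L^2(J)}^2\ge kh^3/12+(j-l)h^3/6.$$
Since $\|\rho\|_{L^2(J)}^2=kh^3/12$ and $\int_J\rho=0$, this means
$$2\int_Jw_\pm\rho\le\min_c\|w_\pm-c\|_{L^2(J)}^2+(l-j)h^3/6.$$
Over both signs and all components, $\sum l\le|\mathcal N|=\sum j$. Consequently,
$$2\langle c,\varphi^{\rm main}\rangle\le\sum_\pm\int_{-x_0}^{x_0}\sum_J\min_c\|w_\pm-c\|_{L^2(J)}^2\,dx. \tag{5.4}$$

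*Step 2: separation of the families.* Use Lemma 3.2 with $A(x,y)=\frac\eta4(x,\theta y)$, $\Lambda=\lceil n^\delta\rceil$, and $M$ large. Let $\bar w_\pm$ be the convolution of $w_\pm$ in $y$ with $\kappa$ at scale $b_0=\eta\theta/(4\Lambda)$. Let
$$Q=\{|x|<x_0,\ |y|<1-\theta/2\}.$$
The two ideal symbols have disjoint supports and are bounded by one. Also $W\lesssim n^2\|\nabla v\|$. Applying Plancherel's theorem to $1_\Omega\partial_yv$ gives
$$\sum_\pm\|w_\pm-\bar w_\pm\|_{L^2(Q)}^2\le(1+o(1))\|\nabla v\|^2. \tag{5.5}$$

We show that $\bar w_\pm$ is almost constant on each $J$. Lemma 3.1 gives, on $Q$,
$$|\partial_y^M\bar w_\pm|\lesssim b_0^{-M}\Lambda\theta^{-1/2}W\lesssim b_0^{-M}n^3\|\nabla v\|.$$
Put $b_1=b_0/\Lambda$. Since $\mu\le1/5$,
$$L^3h/b_1\lesssim n^{(5\mu-1)/2-\delta}\to0.$$
Let $J'$ be the interval of length $b_1$ concentric with $J$. It contains $J$ and lies in the slice of $Q$. On $J'$, the function $\bar w_\pm$ differs uniformly from a polynomial $\pi$ of degree less than $M$ by at most
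$$\epsilon_0=C\Lambda^{-M}n^3\|\nabla v\|=o(1)\|\nabla v\|.$$

Let $E$ be the norm of $w_\pm-\bar w_\pm$ on this slice of $Q$. Grid cells on which $w_\pm$ is constant fill at least half of $J'$. On each of them, the polynomial inverse inequality gives $h^2\int|\pi'|^2\lesssim\int|w_\pm-\pi|^2$. By (3.1),
$$\sup_{J'}|\pi'|^2\lesssim\frac{(E+\epsilon_0)^2}{h^2b_1}.$$
Using $\sum_J|J|^3\le(3Lh)^3$, we obtain
$$\Bigl(\sum_J\min_c\|w_\pm-c\|_{L^2(J)}^2\Bigr)^{1/2}\le E+C\epsilon_0+C(L^3h/b_1)^{1/2}(E+\epsilon_0).$$
Together with (5.4) and (5.5), this proves
$$2\langle c,\varphi^{\rm main}\rangle\le(1+o(1))\|\nabla v\|^2. \tag{5.6}$$

*Step 3: regularity of the remainder.* Let $\Pi_1$ be the primitive of $\Pi$ vanishing at zero. Both functions are $O(h^2)$. For the line $y=\alpha x+\beta$ and $\tilde\alpha=\alpha\pm\theta$,
$$\varphi_\pm=\frac{\gamma}{\tilde\alpha}\bigl[\Pi_1(\beta+x_0\tilde\alpha)-\Pi_1(\beta-x_0\tilde\alpha)\bigr].$$
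On the support of $1-\Theta_\pm$ we have $|\tilde\alpha|\ge\theta/4$. For $|\alpha|\le2$, the function $(1-\Theta_\pm)\varphi_\pm$ is therefore $O(h^2)$, with gradient $O(h^2/\theta)$.

For steep lines $x=\alpha'y+\beta'$ with $|\alpha'|\le1$, the prefactor is $O(\alpha'^2)$ and its derivative is $O(|\alpha'|)$. The arguments of $\Pi_1$ have gradients $O(\alpha'^{-2})$. The same bounds thus hold in the parameters $(\alpha',\beta')$.

If $\varphi_\pm(p)\ne0$ or $p\in S$, then $p$ meets $\{|x|\le x_0,\ |y|\le1-\theta\}$. From such a point, follow $p$ for length $\eta/2$ in a direction along which $|y|$ initially does not increase. The open $\theta$-neighborhood of this segment lies in $\Omega$. Rescaling (2.2) there gives
$$D(p,q)\gtrsim\min\bigl\{\theta,\ \min_{\text{sides}}|p^+-q^+|\bigr\},\qquad D(p,o)\gtrsim\theta. \tag{5.7}$$
Hence the increments of $(1-\Theta_\pm)\varphi_\pm$ are $O(h^2\min\{1,D/\theta\})$.

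Finally, $[\varphi_0]\lesssim\lambda$ by Lemma 2.2(d). On lines crossing the square from left to right, $\varphi_0=-\frac23x_0^3\lambda\gamma\alpha$. We conclude that $[\varphi^{\rm rem}]\lesssim h^2/\theta$, and that
$$|\varphi^{\rm rem}(q)|\lesssim(h^2/\theta)D(p,q)\qquad\text{if }p\in S\text{ and }D(p,q)\le h. \tag{5.8}$$

*Step 4: the remainder is negligible.* By (5.7), $S\cup\{o\}$ is $5c_2h$-separated for some $c_2\in(0,1)$. Divide $\mathcal D$ into three classes:

- $\mathcal D_0$: no new line is within $c_2h$;
- $\mathcal D_1$: one new line is within $c_2h$, and no other is within $2c_2h$;
- $\mathcal D_2$: the remaining deleted lines.

Let $\mathcal N_1$ be the set of partners of the lines in $\mathcal D_1$, and let $\mathcal N_2=\mathcal N\setminus\mathcal N_1$. Each line of $\mathcal D_2$ has at least two lines of $\mathcal N_2$ within $2c_2h$. Thus
$$2|\mathcal D_2|\le|\mathcal N_2|=|\mathcal D_0|+|\mathcal D_2|.$$
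Every deleted line has $|c_p|\ge h$, so Theorem 3.5 gives
$$|\mathcal N_2|\le2|\mathcal D_0|\lesssim h^{-3}n^\delta\|\nabla v\|^2. \tag{5.9}$$

For $p\in\mathcal D_1$ with partner $q$, we have $r_p=r_q=D(p,q)$. By (5.8),
$$|c_q\varphi^{\rm rem}(q)|\lesssim(h/\theta)(c_p^2r_p+c_q^2r_q).$$
By Theorem 3.5, the sum over $\mathcal N_1$ is $O(hn^\delta/\theta)\|\nabla v\|^2=o(1)\|\nabla v\|^2$.

Estimate (5.8) also gives $[\varphi^{\rm rem}1_{\mathcal N_1}]\lesssim h^2/\theta$. Subtracting, we obtain the same bound for $\varphi^{\rm rem}1_{\mathcal N_2}$. Apply Theorem 3.4 with $Z=P\setminus\mathcal N_2$, and then use $|\mathcal N_2|\le L^{1/2}|\mathcal N_2|^{1/2}$ and (5.9):
$$|\langle c,\varphi^{\rm rem}1_{\mathcal N_2}\rangle|\lesssim\frac{h^2}\theta|\mathcal N_2|n^\delta\|\nabla v\|\lesssim\frac{(Lh)^{1/2}n^{3\delta/2}}\theta\|\nabla v\|^2\lesssim n^{-3\delta/2}\|\nabla v\|^2.$$
With (5.6), this proves (5.3) and Theorem 5.1. ∎

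**Remark 5.2.** On the cube, a $1$-stable network of any width can be arbitrarily worse than a network with three neurons. By slicing, it suffices to show this on $(-1,1)$.

Let $U$ be the sum of $n$ neurons with distinct knots in $(-1,0)$. Put $\psi=\delta^{-1/2}(\delta-|x-\frac12|)_+$ with $\delta\le1/4$, and define $u$ by $a(u-U,v)=t\int\psi'v'$. This functional vanishes on networks with no knot in the support of $\psi$.

If one neuron is moved into that support, the change $v$ has a coefficient equal to $-1$. The basis functions involved are linearly independent uniformly in $\delta$, so $|a(u-U,v)|\le C_nt\delta^{1/2}\|v\|_a^2$. For small $\delta$, the network $U$ is therefore $1$-stable. Yet $\|u-U\|_a\ge t$, while $e_3(u)\le\|u-t\psi\|_a\le\|U\|_a+1$, and $t$ is arbitrary.

## 6. Conclusion

For $H^1$ energies on bounded convex domains, a network that is optimal with respect to its linear layer and every pair of neurons is as accurate as the best network of width $cn^{1/2-\varepsilon}$. On the cube, no fixed block size improves the exponent, and single neurons give no guarantee.

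### 6.1. Limitations and future directions

Theorem 4.3 counts epochs. It does not bound the cost of the two-neuron problem, a nonconvex problem in $2d$ variables, and it assumes exact integration. Its constants depend on the dimension and the domain. For solutions in the variation space, the greedy rates of [13, 14] are better than the rate obtained from Theorem 4.3 alone.

The solutions in Theorem 5.1 depend on $n$, and the theorem does not say how often a random initialization leads to such a network.

The construction suggests that blocks of size $L$ compete with width about $(nL)^{1/2}$. We have not proved the corresponding guarantee when $L$ grows like a power of $n$. Nonconvex domains, $L^2$ energies, and ReLU$^k$ activations are not covered.

## Appendix A. Construction of the charts

We prove Lemma 2.2. After a translation, $B_{r_0}\subset\Omega\subset B_{R_0}$. Write $p=\{\omega\cdot X=b\}$ with $b\ge0$. Let $X_*$ maximize $\omega\cdot X$ on $\overline\Omega$, with value $b+t$. By convexity, $\Omega$ contains the ball of radius $tr_0/R_0$ centered at $X_1=\frac b{b+t}X_*\in p$.

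John's theorem [7] gives a point $X_2\in p$ and a centered ellipsoid $E\subset\omega^\perp$ such that
$$X_2+E\subset\overline\Omega\cap p\subset X_2+dE.$$
Let the linear map $B$ take the unit ball of $\mathbb R^{d-1}$ onto $E$. The section contains a ball of radius $tr_0/R_0$, so $\|B^{-1}\|\lesssim1/t$. Define
$$A_p(x,y)=\tfrac12(X_1+X_2)+c(Bx+ty\omega).$$

For a small fixed $c$, convexity shows that $\tilde\Omega=A_p^{-1}\Omega$ contains $B_{10}$. Its section at $y=0$ is uniformly bounded, and $y\le1/c$ on $\tilde\Omega$. The segment from $(x,y)\in\tilde\Omega$ to $(0,-\operatorname{sign}y)$ crosses that section at $x/(1+|y|)$. Therefore
$$B_{10}\subset\tilde\Omega\subset\{y\le C,\ |x|\le C(1+|y|)\}. \tag{A.1}$$

(a) The upper cap of $\tilde\Omega$ is uniformly bounded, and both sides contain a half-ball. Hence $D(p,o)\asymp|A_p|$.

(b) For small $c_0$, (A.1) shows that the part of $\tilde\Omega$ between two of the graphs is uniformly bounded. Its volume is thus comparable to $|z-z'|$. The opposite choice of sides gives a volume bounded below. The upward normal of $p[z]$ is proportional to $\omega-tB^{-T}\alpha$, which gives the assertions on normals. The last assertion follows from (2.2).

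(c) Let $X$ be a common point. The ellipsoid $A_p^{-1}A_q(A_q^{-1}X+B_1)$ lies in $\tilde\Omega$ and has its center in $B_1$. By central symmetry and (A.1), first $|y|$ and then $|x|$ are uniformly bounded on it.

(d) Assume $p\ne o$. If $D(p,q)\le cD(p,o)$, write $q=p[z]$ and choose the upper sides. Then $|\nabla(g_p-g_q)|\le1$ on their symmetric difference. On their intersection, which has volume $O(|A_p|)$ in $\Omega$, this gradient is $O(|z|)$. Hence $\|\nabla(g_p-g_q)\|^2\lesssim D(p,q)$.

Otherwise $D(p,o)+D(q,o)\lesssim D(p,q)$. Choosing the smaller side of each hyperplane gives $\|\nabla g_p\|^2=D(p,o)$ and $\|\nabla g_q\|^2=D(q,o)$. In both cases, Poincaré's inequality completes the proof. ∎
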